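# ON THE SPARSITY OF SOLUTIONS IN FOURIER-SPARSE MEDIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the compressive spectral method [9] is governed by the number $m$ of Fourier modes in the medium and the number $r$ of modes kept in the solution. We determine how large $r$ must be in terms of $m$. Consider the periodic equation $-\operatorname{div}(a\nabla u)=f$ in dimension $d\ge2$, with $1\le a\le\kappa$ and a fixed trigonometric polynomial $f(x_1,x_2)$. The worst-case number of modes needed for a fixed relative primal–dual error $\eta$ is of exact order $m^n$, where $n+1$ is the number of conjugate gradient steps prescribed by the classical Chebyshev bound. For the energy error alone, the bounds match up to a factor $\sqrt2$ in $\eta$. The extremal media have the two-scale form $A(x,x/\epsilon)$. On a grid with $N^d$ points they can have only $O(N^{d/n})$ modes, while their solutions need a fixed fraction of all modes. In one dimension we prove an energy error lower bound with $0.72$ times the exponent.

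**Key words.** Spectral method, Sparse representation, Multiscale methods, Best $r$-term approximation, Lower bounds.

**AMS subject classifications.** 65N35, 41A46, 35B27, 65F10

## 1 Introduction

A medium with widely separated length scales may require a very fine grid and still be described by few Fourier coefficients. Sparse spectral methods exploit this by storing only the significant coefficients of the medium and of the solution. Their cost then depends on these two counts rather than on the grid. The first count is part of the data. The second is not, and the value of the approach depends on how it is controlled by the first.

Sparse Fourier solvers for homogenization problems were developed in [2], and soft thresholding of the coefficients was proposed in [14]. Mackey, Schaeffer and Osher [9] extended the latter method to elliptic equations and also compressed the operator. With $m$ modes in the medium and $r$ in the solution, their method spends $O(mr)$ operations per convolution and $O(r^3)$ on a Galerkin solve. They prove that $m$ stays constant along a simple homogenization limit, and they observe numerically that $r$ stays small. In their elliptic examples $r$ is close to $m$. They give no bound on $r$.

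Upper bounds follow from the principle that the inverse of a well-conditioned sparse matrix is close to a polynomial in that matrix [3]; see [1] for decay estimates and sparsity classes in Fourier–Galerkin methods. The closest work to ours is that of Gross and Iwen [7]. They approximate the solution on "stamping sets", the iterated sums of the frequency set of the medium, whose size after $n$ steps is $O(m^n)$. Such bounds leave open whether most of these frequencies could be discarded, as thresholding attempts to do.

Lower bounds are known for related questions. The Chebyshev estimate is sharp for Krylov methods [6], but this restricts the number of iterations and not the number of modes. For general $s$-sparse matrices, Montanaro and Shao [11] show that estimating an entry of a matrix function of approximate degree $n$ can take roughly $(s/2)^{n/6}$ queries. Their matrices are designed freely, whereas ours must come from a single positive scalar function. We are not aware of an earlier lower bound matching the size of the stamping sets.

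In this work, we show that for $d\ge2$ the best possible choice of modes saves, in the worst case, only a factor independent of $m$. The exponent is determined exactly for the primal–dual error, at every contrast and every tolerance. The result concerns approximation itself, so it applies to every rule for selecting modes. Throughout, the tolerance and contrast are fixed while $m$ grows, and the constants depend on both.

The geometry of our examples is a periodic version of Milton's hierarchy of dilute inclusions [10]. As in the addressing function of Boolean complexity [12], we let the fast variable select one of several sign patterns, here one for each generation of disks. The new point is that a scattered field almost never meets the same generation twice. After $n$ scatterings it therefore carries products of $n$ different patterns, and such a product is spread over about $m^n$ frequencies.

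Section 2 defines the error measures, and Section 3 states the results. The media are constructed in Section 4. Consequences for the compressive method are given in Section 5, and open points in Section 6. The remaining proofs are in the Appendix.

### 1.1 Notation

- $\mathbb T^d$ – the torus $(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. Functions are real unless stated otherwise.
- $\|\cdot\|$ – the $L^2$ norm. For a weight $a$, $\|F\|_a^2=\langle aF,F\rangle$.
- $\operatorname{spec}F$ – the support of $\hat F$. The degree of $F$ is the largest $|k|_\infty$ on it. $P_I$ is the Fourier projection onto $I\subset\mathbb Z^d$.
- $\Gamma$ – the orthogonal projection onto gradients, with symbol $kk^T/|k|^2$ (zero at $k=0$). We put $\Gamma^\perp=\mathrm{Id}-\Gamma$ and $S=2\Gamma-\mathrm{Id}$. The reflection $S$ has symbol $\hat S(k)$.
- $\mathcal A_m$ – the trigonometric polynomials $a$ with $1\le a\le\kappa$ and $|\operatorname{spec}a|\le m$. The contrast $\kappa>1$ is fixed.
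- $T_j,U_j$ – the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$.

## 2 Preliminary

Fix a nonzero trigonometric polynomial $f$ of mean zero, and consider
$$-\operatorname{div}(a\nabla u)=f\ \text{ on }\mathbb T^d,\qquad \int u=0. \tag{2.1}$$
*If $d\ge3$ we assume throughout that $f$ depends only on $x'=(x_1,x_2)$.* Let $g=\nabla(-\Delta)^{-1}f$, and scale $f$ so that $\|g\|=1$. A field $\sigma$ satisfies $-\operatorname{div}\sigma=f$ exactly when $\Gamma\sigma=g$.

For a finite set $I$ of frequencies, the best *energy error* and *primal–dual error* are
$$e(a,I)=\min_v\frac{\|\nabla u-\nabla v\|_a}{\|\nabla u\|_a},\qquad
e^*(a,I)=\min_{v,\sigma}\frac{\|\sigma-a\nabla v\|_{1/a}}{\|\sigma\|_{1/a}}.$$
Here $v$ and $\sigma$ have spectra in $I$, and $-\operatorname{div}\sigma=f$. We set $e^*=1$ if there is no such $\sigma$. The second quotient is the computable error bound of Prager and Synge [13]; see [15] for primal–dual bounds in Fourier–Galerkin homogenization. Put
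$$E=\|\nabla u\|_a^2,\qquad \alpha=\|\nabla u-\nabla v\|_a^2,\qquad \beta=\|\sigma-a\nabla u\|_{1/a}^2 .$$
Since $\sigma-a\nabla u$ is orthogonal to gradients,
$$\|\sigma-a\nabla v\|_{1/a}^2=\alpha+\beta,\qquad \|\sigma\|_{1/a}^2=E+\beta. \tag{2.2}$$
The minimal $\alpha$ is at most $E$. Thus $e^*$ is obtained by minimizing $\alpha$ and $\beta$ separately, and $e\le e^*\le1$.

The worst-case number of modes needed for tolerance $\eta\in(0,1)$ is
$$R(m,\eta)=\sup_{a\in\mathcal A_m}\min\{|I|:\ e(a,I)\le\eta\}.$$
We define $R^*(m,\eta)\ge R(m,\eta)$ in the same way from $e^*$. The answer involves the numbers
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\eta_n=\frac{2\rho^n}{1+\rho^{2n}},\qquad
\eta_n'=\frac{\sqrt2\,\rho^n}{\sqrt{1+\rho^{2n}}}\ge\frac{\eta_n}{\sqrt2}.$$
Here $\eta_n$ is the usual bound for $n$ conjugate gradient steps. Let $n(\eta)$ be the integer $n\ge0$ with $\eta_{n+1}\le\eta<\eta_n$, that is,
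$$n(\eta)=\left\lceil\frac{\operatorname{arccosh}(1/\eta)}{\log(1/\rho)}\right\rceil-1 .$$
For large $\kappa$ and small $\eta$ this is about $\frac12\sqrt\kappa\log(2/\eta)$.

We will use the spectral form of (2.1). Write
$$a=t(Q),\qquad t(\lambda)=b(\zeta-\lambda),\qquad b=\frac{\kappa-1}2,\qquad \zeta=\frac{\kappa+1}{\kappa-1}=\frac{\rho+\rho^{-1}}2,$$
so that $1\le a\le\kappa$ means $|Q|\le1$, and $T_n(\zeta)=1/\eta_n$. The operator $X=\Gamma Q$ is a self-adjoint contraction on the space of gradients, and $\nabla u=t(X)^{-1}g$. Let $\nu$ be the spectral measure of $X$ with respect to $g$. Then $E=\int t^{-1}d\nu\in[1/\kappa,1]$.

Put $w(\lambda)=(1-\lambda^2)/((\zeta^2-1)t(\lambda))$, which is nonnegative on $[-1,1]$. From $b^2(\zeta^2-1)=\kappa$ we get
$$t(\lambda)^{-1}+w(\lambda)=b(\zeta+\lambda)/\kappa. \tag{2.3}$$
The right side is affine in $\lambda$. Hence, for gradients $h$ and $h'$,
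$$\langle a^{-1}h,h'\rangle-\langle t(X)^{-1}h,h'\rangle=\langle w(X)h,h'\rangle-\langle w(Q)h,h'\rangle. \tag{2.4}$$

## 3 Main Results

### 3.1 The Upper Bound

For the energy error, the following is the classical Chebyshev estimate. The flux can be included with no loss in the constant.

**THEOREM 3.1.** *Let $d,n\ge1$ and $a\in\mathcal A_m$. Let $I$ be the sum of $\operatorname{spec}f$ and $n-1$ copies of $\operatorname{spec}a$. Then $|I|\le|\operatorname{spec}f|\,m^{n-1}$ and $e^*(a,I)\le\eta_n$.*

*Proof.* Let $V=U_{n-1}/U_{n-1}(\zeta)$. Then $p_1=(1-\eta_nT_n)/t$ and $p_2=(1-V)/t$ are polynomials of degrees $n-1$ and $n-2$, with $p_2=0$ if $n=1$. Define
$$\nabla v=p_1(X)g,\qquad \sigma=a\,p_2(X)g+V(X)g. \tag{3.1}$$
Both spectra lie in $I$, because $0\in\operatorname{spec}a$. Also $\Gamma\sigma=g$, because $tp_2+V=1$. We have $\alpha=\eta_n^2\int T_n^2t^{-1}d\nu$, and (2.4) gives
$$\|\sigma\|_{1/a}^2\le\int\big(tp_2^2+2p_2V+t^{-1}V^2+wV^2\big)\,d\nu=E+\int wV^2d\nu .$$
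Use the identity $(1-\lambda^2)U_{n-1}^2=1-T_n^2$, both at $\lambda$ and at $\zeta$, to obtain
$$\beta\le\int wV^2d\nu=\frac{E-\eta_n^{-2}\alpha}{\eta_n^{-2}-1}.$$
This rearranges to $\alpha+\beta\le\eta_n^2(E+\beta)$. ∎

### 3.2 The Lower Bound

Our main theorem says that raising the budget from order $m^{n-1}$ to a small multiple of $m^n$ gains essentially nothing, however the modes are chosen.

**THEOREM 3.2 (Two-Scale Examples).** *Let $d\ge2$, $n\ge1$ and $\delta>0$. There are $c,C>0$, depending only on $d,\kappa,f,n,\delta$, with the following property. For every sufficiently large $m$ there is a trigonometric polynomial $A(x,y)$ such that:*

1. *$1\le A\le\kappa$, and $A$ has at most $m$ nonzero Fourier coefficients;*
2. *$A$ has degree at most $Cm^{n/d}$ in $x$ and at most $C$ in $y$;*
3. *for every integer $1/\epsilon\ge m^{n/d}$, the medium $a(x)=A(x,x/\epsilon)$ satisfies*
$$e^*(a,I)\ge\eta_n-\delta\quad\text{and}\quad e(a,I)\ge\eta_n'-\delta\qquad\text{whenever } |I|\le c\,m^n .$$

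The proof is given in Section 4. Together, the two theorems determine the exponent.

**THEOREM 3.3 (Sharp Exponent).** *Let $d\ge2$ and $0<\eta<1$. There are $c,C>0$, depending only on $d,\kappa,f,\eta$, such that for all $m\ge1$,*
$$c\,m^{n(\eta)}\le R^*(m,\eta)\le C\,m^{n(\eta)} .$$
*Moreover $R(m,\eta)\ge c\,m^n$ whenever $\eta<\eta_n'$. In particular, if $\eta<1/\sqrt2$, then*
$$c\,m^{n(\sqrt2\eta)}\le R(m,\eta)\le C\,m^{n(\eta)} .$$

*Proof.* For the upper bounds, apply Theorem 3.1 with $n(\eta)+1$. For the lower bounds, apply Theorem 3.2 with $\delta<\eta_n-\eta$ or $\delta<\eta_n'-\eta$. The cases of $n=0$ and of bounded $m$ follow from $R\ge1$. ∎

For a concrete example, take $\kappa=4$ and $\eta=10^{-3}$. Then $\rho=1/3$ and $\eta_7<\eta<\eta_6'$. Both $R$ and $R^*$ are therefore of exact order $m^6$.

### 3.3 One Dimension

The construction needs two space dimensions. On the circle, a different one recovers a fixed share of the exponent. Let
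$$\theta=\max_{s>0}\frac{\sin^2s}{s}=0.7246\ldots$$

**THEOREM 3.4.** *Let $d=1$, $n\ge1$, $0<\eta<\eta_n'$ and $0<\gamma<\theta n$. Then $R(m,\eta)\ge m^\gamma$ for all sufficiently large $m$.*

The proof is deferred to the Appendix.

## 4 Construction of the Media

The fields
$$\varphi_j=(SQ)^jg$$
describe $j$ successive scatterings. For two-phase media they are, up to scalar factors, the terms of the Eyre–Milton series [5]. The next lemma, proved in the Appendix, reduces Theorem 3.2 to three properties of $Q$ and these fields.

**LEMMA 4.1.** *For $n\ge1$ and $\delta>0$ there are $j_0\ge n$ and $\tau>0$, depending only on $d,\kappa,f,n,\delta$, such that the following holds. If $|Q|\le1$ and*
$$\int(1-Q^2)\le\tau,\qquad |\langle\varphi_j,g\rangle|\le\tau\quad(1\le j\le j_0),\qquad \|P_I\varphi_n\|\le\tau, \tag{4.1}$$
*then $a=t(Q)$ satisfies $e^*(a,I)\ge\eta_n-\delta$ and $e(a,I)\ge\eta_n'-\delta$.*

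Fix these $j_0$ and $\tau$. We will choose a disk area $p$, a number of generations $L$, a smoothing order $K$ and a scale ratio $W$, in this order. None of them depends on the remaining parameter $M$, which will be of order $m^{1/d}$.

### 4.1 One Disk

We identify $\mathbb R^2$ with the span of the first two coordinate vectors in $\mathbb R^d$. The field $g$ takes values there, and $\hat S(k)$ preserves this plane when $k\in\mathbb Z^2$. Let $D\subset\mathbb T^2$ be a disk centered at $0$, with radius at most $1$ and measure $p$. Define the $2\times2$ matrix field
$$G(y)=\sum_{k\in\mathbb Z^2\setminus\{0\}}\hat S(k)\,\widehat{1_D}(k)\,e^{ik\cdot y}.$$
We need the periodic form of the classical fact that this field vanishes inside an isolated disk.

**LEMMA 4.2.** *The field $G$ is bounded, $\int(1-1_D)G=0$, and $|G|\le C_0p$ on $D$, where $C_0$ is an absolute constant.*

*Proof.* We have $G=2\nabla^2h-(\Delta h)\mathrm{Id}$, where $h$ is periodic and $\Delta h=1_D-p$. On $[-\pi-1,\pi+1]^2$ the periodic Green function differs from the planar one by a smooth function. So on $[-\pi,\pi]^2$, $h$ is the planar potential of $D$ plus a function with Hessian $O(p)$.

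Outside $D$ the planar potential is a multiple of $\log|y|$, and its Hessian is bounded. Inside $D$ it equals $|y|^2/4$ plus a constant, and contributes nothing to $G$. This proves both bounds.

Finally, $\int G=0$ and $\int 1_DG=\sum_{k\ne0}\hat S(k)|\widehat{1_D}(k)|^2$. The sum vanishes, because rotating $k$ by $\pi/2$ changes the sign of the planar matrix $\hat S(k)$. ∎

### 4.2 Generations of Disks

We first give each generation its own variable, and work on $\Omega=\mathbb T^d\times(\mathbb T^2)^L$ with points $(x,y_1,\dots,y_L)$. Let $S_\infty$ be the Fourier multiplier whose symbol at $(k_0,\dots,k_L)$ is $\hat S(k_l)$, where $l$ is the largest index with $k_l\neq0$. At the origin the symbol is $-\mathrm{Id}$. This operator is unitary. If $F$ has values in $\mathbb R^2$ and depends only on $x,y_1,\dots,y_{l-1}$, then
$$S_\infty\big[(1_D(y_l)-p)F\big]=G(y_l)F. \tag{4.2}$$

Put
$$\pi_l=\prod_{i=1}^l(1-1_D(y_i)),\qquad \pi_0=1,\qquad \chi_l=1_D(y_l)\,\pi_{l-1}.$$
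The $\chi_l$ are indicators of disjoint sets, which leave uncovered a set of measure $(1-p)^L$. For $J=\{l_1<\dots<l_j\}\subset\{1,\dots,L\}$, let
$$\Psi_J=\pi_{l_j}\,G(y_{l_j})\cdots G(y_{l_1}),\qquad \Psi_\emptyset=\mathrm{Id}.$$
By Lemma 4.2 each $\Psi_J$ is bounded. For $J\ne\emptyset$ it has mean zero, as one sees by integrating first in $y_{l_j}$.

Next divide $\mathbb T^d$ into $M^d$ equal cubes. Let $Z_1,\dots,Z_L$ be constant on each cube, all values being independent uniform signs. For positive integers $\omega_l$ to be specified, put $\xi_l(x)=Z_l(\omega_lx)$ and $\xi_J=\prod_{l\in J}\xi_l$. Write $\|F\|_*^2=\mathbb E\|F\|^2$. At each $x$ the $\xi_l(x)$ are independent signs, so for deterministic fields $F_J$,
$$\Big\|\sum_J\xi_JF_J\Big\|_*^2=\sum_J\|F_J\|^2. \tag{4.3}$$
The model medium and its approximate scattered fields are
$$q=\sum_{l=1}^L\xi_l\chi_l,\qquad \Phi_j=\sum_{|J|=j}\xi_J\Psi_J\,g .$$
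The medium is linear in the sign patterns, while every term of $\Phi_j$ contains $j$ distinct ones.

**LEMMA 4.3.** *For all $j\ge0$,*
$$\|S_\infty(q\Phi_j)-\Phi_{j+1}\|_*\le(\sqrt p+C_0p)\,\|\Phi_j\|_* .$$

*Proof.* We have $\chi_l\Psi_J=0$ for $l\le\max J$, where $\max\emptyset=0$. For $l>\max J$ put $F_{J,l}=\pi_{l-1}\Psi_Jg$, which depends only on $x,y_1,\dots,y_{l-1}$. All sums below run over $|J|=j$ and $l>\max J$, so each set of size $j+1$ occurs exactly once as $J\cup\{l\}$. Then
$$q\Phi_j=\sum\xi_{J\cup\{l\}}1_D(y_l)F_{J,l}.$$
By (4.3) and $|q|\le1$,
$$p\sum\|F_{J,l}\|^2=\|q\Phi_j\|_*^2\le\|\Phi_j\|_*^2. \tag{4.4}$$
Now apply (4.2), and note that $(1-1_D(y_l))G(y_l)F_{J,l}=\Psi_{J\cup\{l\}}g$. This gives
$$S_\infty(q\Phi_j)-\Phi_{j+1}
=p\,S_\infty\sum\xi_{J\cup\{l\}}F_{J,l}+\sum\xi_{J\cup\{l\}}(1_DG)(y_l)F_{J,l}.$$
By unitarity, (4.3) and (4.4), the first term has norm at most $\sqrt p\,\|\Phi_j\|_*$. By (4.3), (4.4) and Lemma 4.2, the second has norm at most $C_0p\,\|\Phi_j\|_*$. ∎

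The estimate does not depend on $L$, so the disks can be dilute in each generation and still fill almost all of the cell. Since $\|\Phi_0\|_*=1$, induction gives $\|\Phi_j\|_*\le(1+\sqrt p+C_0p)^j$. We fix $p$ so small that
$$\sum_{j<j_0}\|S_\infty(q\Phi_j)-\Phi_{j+1}\|_*\le(1+\sqrt p+C_0p)^{j_0}-1\le\tau/20 . \tag{4.5}$$
We then fix $L\ge j_0$ with $\int(1-q^2)=(1-p)^L\le\tau/2$.

### 4.3 Sparse Approximation of the Medium

Let $\tilde\chi_l$ and $\tilde\Psi_J$ be the Fejér means of order $K$ of $\chi_l$ and $\Psi_J$, taken in every coordinate. They have degree less than $K$. Let $\tilde Z_l$ be the Fejér mean of order $KM$ of $Z_l$. Define
$$\tilde\xi_l(x)=\tilde Z_l(\omega_lx),\qquad \tilde\xi_J=\prod_{l\in J}\tilde\xi_l,\qquad \tilde q=\sum_l\tilde\xi_l\tilde\chi_l,\qquad \tilde\Phi_j=\sum_{|J|=j}\tilde\xi_J\tilde\Psi_Jg .$$
The Fejér kernel is a probability density. Hence $|\tilde\xi_l|\le1$, $\tilde\chi_l\ge0$ and $\sum_l\tilde\chi_l\le1$, so $|\tilde q|\le1$. Means are preserved, so $\tilde\Phi_0=g$ and
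$$\langle\tilde\Phi_j,g\rangle=0\qquad(j\ge1). \tag{4.6}$$

We have $\|Z_l(\cdot+h)-Z_l\|^2\le4\min(1,M|h|_1)$. The kernel of order $KM$ has mass $O(K^{-1/2})$ outside $|h|_\infty\le K^{-1/2}/M$. Since $x\mapsto\omega_lx$ preserves measure,
$$\|\tilde\xi_l-\xi_l\|\to0\quad\text{as }K\to\infty,\ \text{ uniformly in $M$, $\omega_l$ and the signs.} \tag{4.7}$$
The functions $\chi_l$, $\Psi_J$ and $g$ are bounded and already fixed. It follows that $\tilde q$, $\tilde\Phi_j$ and $\tilde q\tilde\Phi_j$ converge in $L^2$ to $q$, $\Phi_j$ and $q\Phi_j$, with the same uniformity. In view of (4.5), we can fix $K$ such that $\int(1-\tilde q^2)\le\tau$ for all choices of signs, and
$$\Lambda:=\sum_{j<j_0}\|S_\infty(\tilde q\tilde\Phi_j)-\tilde\Phi_{j+1}\|\quad\text{satisfies}\quad \mathbb E\Lambda\le\tau/10 .$$
From now on, constants may depend on $p,L,K$ but not on $M$.

Each Fourier coefficient of $Z_l$ is a sum of $M^d$ terms with independent signs and modulus at most $M^{-d}$. Its fourth moment is at most $3M^{-2d}$. Therefore
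$$Y:=\sum_{l,k}\big|\widehat{\tilde Z_l}(k)\big|^4\quad\text{satisfies}\quad \mathbb EY\le3L(2K)^dM^{-d}. \tag{4.8}$$

We now specify the dilations:
$$\omega_l=\sum_{i=0}^{n-1}l^iB^i,\qquad B=2nL^{n-1}KM .$$
For $|J|=n$, the map $(k_l)_{l\in J}\mapsto\sum_{l\in J}\omega_lk_l$ is injective on the integer vectors with $|k_l|_\infty<KM$. To see this, let $(k_l)$ be the difference of two tuples with the same image. In each coordinate,
$$\sum_{i=0}^{n-1}B^i\Big(\sum_{l\in J}l^ik_l\Big)=0,$$
and the inner sums are integers of modulus less than $B$. Successive reduction modulo $B$ shows that all of them vanish. The Vandermonde matrix $(l^i)$ is invertible, so every $k_l$ is zero.

By Markov's inequality we can fix signs for which $\Lambda\le\tau/2$ and $Y\le CM^{-d}$. For $|J|=n$, injectivity shows that the Fourier coefficients of $\tilde\xi_J$ are the products of those of its factors. The sum of their fourth powers is thus at most $Y^n$. Each $\tilde\Psi_Jg$ is a trigonometric polynomial independent of $M$, so Young's inequality gives
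$$\big\|\widehat{\tilde\Phi_n}\big\|_{\ell^4}\le CM^{-dn/4}. \tag{4.9}$$

### 4.4 Separation of Scales

*Proof of Theorem 3.2.* Since $\omega_l\le CM^{n-1}$, the polynomials $\tilde q$, $\tilde\Phi_j$ and $\tilde q\tilde\Phi_j$ for $j\le j_0$ have spectra in a set
$$\mathcal B=\{|k_0|\le C_1M^n,\ \ |k_l|\le C_1\ (1\le l\le L)\}.$$
Their $L^2$ norms are bounded independently of $M$. For integers $H\ge M^n$ and $W>\max(2,4C_1)$, define
$$(\iota F)(x)=F(x,HWx',\dots,HW^Lx').$$
This map is multiplicative, and it sends the frequency $(k_0,\dots,k_L)$ to $k_0+H\sum_{l\ge1}W^lk_l$.

Consider a point of $\mathcal B$ whose last nonzero entry is $k_l$, with $l\ge1$. The term $HW^lk_l$ has length at least $HW^l$, and the sum of the others has length at most $2C_1HW^{l-1}$. The same estimate, with $4C_1$, applies to differences of points of $\mathcal B$. Hence the frequency map is injective on $\mathcal B$. On polynomials with spectrum in $\mathcal B$, the map $\iota$ therefore preserves inner products and $\ell^4$ norms of coefficients. Since $\hat S$ is homogeneous of degree zero and smooth on the sphere, such polynomials also satisfy
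$$\|S\iota F-\iota S_\infty F\|\le CW^{-1}\|F\| ,$$
with $C$ independent of $M,H,W$.

Set $Q=\iota\tilde q$. Then
$$\varphi_{j+1}-\iota\tilde\Phi_{j+1}=SQ(\varphi_j-\iota\tilde\Phi_j)+(S\iota-\iota S_\infty)(\tilde q\tilde\Phi_j)+\iota\big(S_\infty(\tilde q\tilde\Phi_j)-\tilde\Phi_{j+1}\big).$$
The operator $SQ$ is a contraction, and $\varphi_0=\iota\tilde\Phi_0$. So we can fix $W$, independently of $M$ and $H$, such that
$$\|\varphi_j-\iota\tilde\Phi_j\|\le\Lambda+C/W\le3\tau/4\qquad(j\le j_0).$$

We check (4.1). The first condition holds because $\|Q\|=\|\tilde q\|$. The second follows from (4.6). For the third, Hölder's inequality and (4.9) give
$$\|P_I\varphi_n\|\le3\tau/4+C\big(|I|/M^{dn}\big)^{1/4},$$
which is at most $\tau$ when $|I|\le c_1M^{dn}$, for a suitable $c_1>0$.

Finally, let $A(x,y)=t\big(\tilde q(x,Wy',\dots,W^Ly')\big)$, so that $t(Q(x))=A(x,Hx)$. This polynomial takes values in $[1,\kappa]$, and has degree $O(M^n)$ in $x$ and $O(1)$ in $y$. Its number of nonzero coefficients is at most $1+L(2KM)^d(2K)^{2L}\le C_2M^d$. Take $M=\lfloor(m/C_2)^{1/d}\rfloor$ and $H=1/\epsilon$, and apply Lemma 4.1. ∎

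## 5 Consequences for the Compressive Method

In this section $d\ge2$.

### 5.1 Algorithm Complexity

Let $n=n(\eta)\ge1$. The pair (3.1), with $n+1$ in place of $n$, can be computed by $O(n)$ sparse convolutions. Each has one factor with at most $m$ modes and one with $O(m^{n-1})$ modes, so the total is $O(m^n)$ arithmetic operations. By Theorem 3.3, any method that lists the Fourier coefficients of a pair with primal–dual error at most $\eta$ must write order $m^n$ numbers in the worst case. Chebyshev iteration without thresholding is therefore optimal in its dependence on $m$.

### 5.2 Homogenization Limit

In [9] the grid is refined with $N\epsilon$ held constant. Fix $n\ge1$ and $\eta<\eta_n'$, and take $1/\epsilon=\lceil m^{n/d}\rceil$ and $\delta<\eta_n'-\eta$ in Theorem 3.2. The medium has degree $O(1/\epsilon)$. By Theorem 3.1, a full Galerkin discretization with $N$ modes per direction reaches the tolerance $\eta$ once $N\epsilon$ is a large enough constant. On this grid, every approximation with energy error at most $\eta$ has $r$ modes, where
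$$r\ge cN^d,\qquad\text{although}\qquad m\asymp N^{d/n}.$$
The operation count $mr$ for one sparse convolution is then of order $N^{d(1+1/n)}$, compared with $N^d\log N$ for the FFT.

This does not conflict with the experiments of [9], where one profile $A(x,y)$ is kept fixed as $\epsilon\to0$. It shows that the observed relation $r\approx m$ does not follow from sparsity, ellipticity and a two-scale form.

### 5.3 Error in $L^2$

The energy bound applies to every sparse output, including that of the Proximal-Galerkin algorithm of [9]. For variational schemes it also gives a bound in $L^2$. Let $\mu\ge0$, and let $v$ minimize
$$\mu\|\hat v\|_1+\tfrac12\|\nabla v\|_a^2-\langle f,v\rangle$$
over the mean-zero functions with spectrum in some finite set. For $\mu>0$ this is the elliptic scheme of [9, Section 3.1] with exact integration, and for $\mu=0$ it is the Galerkin method.

Comparing $v$ with its multiples gives $\|\nabla v\|_a^2\le\langle f,v\rangle$. Thus
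$$\|\nabla u-\nabla v\|_a^2=E-2\langle f,v\rangle+\|\nabla v\|_a^2\le\langle f,u-v\rangle .$$
For the media of Theorem 3.2 with $\delta<\eta_n'$, and for every $\mu$, it follows that either $v$ has more than $cm^n$ modes or
$$\|u-v\|\ge\frac{(\eta_n'-\delta)^2}{\kappa\|f\|}.$$
This error is already present in the few modes of $\operatorname{spec}f$.

## 6 Conclusion

For $d\ge2$ and fixed contrast and tolerance, we have found the exact worst-case power of $m$ in the number of modes needed for a primal–dual solution. It equals the depth of the stamping set used by Chebyshev iteration. Two gaps remain: the factor $\sqrt2$ in the tolerance for the energy error alone, and the factor $\theta$ in the exponent in one dimension. We have not estimated how the constants depend on $\eta$ and $\kappa$, and the construction should not be expected to give practical values for them.

## Appendix

*Proof of Lemma 4.1.* Suppose the lemma fails. Then there is a sequence of pairs $(Q,I)$ that violate the conclusion and satisfy (4.1) with $\tau\to0$ and $j_0\to\infty$. We show that along any such sequence $\liminf e\ge\eta_n'$ and $\liminf e^*\ge\eta_n$, which is a contradiction.

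*Step 1: the spectral measure.* The operator $\Gamma$ is bounded on $L^4(\mathbb T^d)$, since its entries are products of Riesz transforms. So for a fixed polynomial $p_0$, the fields $p_0(X)g$ are bounded in $L^4$. Since $1-Q^2\to0$ in $L^4$,
$$\|(1-Q^2)\,p_0(X)g\|\to0. \tag{A.1}$$
We claim that, in $L^2$,
$$\varphi_j=T_j(X)g-\Gamma^\perp Q\,U_{j-1}(X)g+o(1). \tag{A.2}$$
When $Q^2=1$ this is the familiar formula for a product of two reflections; compare [8]. It is trivial for $j=0$. Assume it for $j$, and recall that $\Gamma^\perp Q=Q-X$ on gradients. Using (A.1) and $U_j=T_j+\lambda U_{j-1}$, we get
$$Q\varphi_j=Q\,U_j(X)g-U_{j-1}(X)g+o(1).$$
Applying $S=\Gamma-\Gamma^\perp$ and using $T_{j+1}=\lambda U_j-U_{j-1}$ gives (A.2) for $j+1$.

By (4.1) and (A.2), $\int T_j\,d\nu\to0$ for every $j\ge1$. So $\nu$ converges weakly to the arcsine law. The Poisson kernel expansion reads
$$t(\lambda)^{-1}=\kappa^{-1/2}\Big(1+2\sum_{j\ge1}\rho^jT_j(\lambda)\Big), \tag{A.3}$$
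and it gives
$$\int T_j\,t^{-1}d\nu\to\kappa^{-1/2}\rho^j\qquad(j\ge0). \tag{A.4}$$
In particular $E\to\kappa^{-1/2}$, in agreement with Dykhne's geometric mean law [4].

Put $z=T_n(X)g$ and $h=U_{n-1}(X)g$. Since $P_I$ commutes with $\Gamma$, (4.1) and (A.2) also give
$$\|P_Iz\|\to0,\qquad \|P_I\Gamma^\perp Qh\|\to0. \tag{A.5}$$

*Step 2: the potential.* Let $v$ minimize $\alpha$. Then $\|\nabla v\|\le\|\nabla v\|_a\le\|\nabla u\|_a\le1$. By (A.4) and (A.5), $\langle\nabla u-\nabla v,z\rangle\to\kappa^{-1/2}\rho^n$. The Cauchy–Schwarz inequality for $t(X)$ gives
$$\langle\nabla u-\nabla v,z\rangle^2\le\alpha\int T_n^2\,t^{-1}d\nu .$$
Since $2T_n^2=1+T_{2n}$, we conclude from (A.4) that
$$\liminf\frac\alpha E\ge\frac{2\rho^{2n}}{1+\rho^{2n}}=(\eta_n')^2. \tag{A.6}$$

*Step 3: the flux.* We may assume that an admissible $\sigma$ exists, since otherwise $e^*=1$. Then $g=\Gamma\sigma$ is admissible too, so the minimizer $\sigma$ of $\beta$ satisfies $\|\sigma\|_{1/a}\le1$. Use the test field
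$$F=a^{-1}h-t(X)^{-1}h .$$
We have $\Gamma(aF)=0$. Hence $\langle a\nabla u,F\rangle=0$ and $\|F\|_a^2=\langle F,h\rangle$. By (2.3) and (A.1), $\Gamma^\perp F=(b/\kappa)\Gamma^\perp Qh+o(1)$, so (A.5) gives $\langle\sigma,\Gamma^\perp F\rangle\to0$. Now $\Gamma\sigma=g$, (2.4) and (A.1) yield
$$\langle\sigma-a\nabla u,F\rangle=\langle g,F\rangle+o(1)=\int wU_{n-1}\,d\nu+o(1),\qquad \|F\|_a^2=\int wU_{n-1}^2\,d\nu+o(1).$$
We use the identities
$$2(1-\lambda^2)U_{n-1}=T_{n-1}-T_{n+1},\qquad 2(1-\lambda^2)U_{n-1}^2=1-T_{2n},\qquad \rho^{-1}-\rho=2\sqrt{\zeta^2-1}.$$
By (A.4), the two integrals tend respectively to
$$\frac{\rho^n}{\sqrt\kappa\,\sqrt{\zeta^2-1}}\qquad\text{and}\qquad\frac{1-\rho^{2n}}{2\sqrt\kappa\,(\zeta^2-1)}.$$
Since $\langle\sigma-a\nabla u,F\rangle^2\le\beta\|F\|_a^2$, we obtain $\liminf\beta/E\ge2\rho^{2n}/(1-\rho^{2n})$. Combining this with (2.2) and (A.6),
$$\limsup\big(1-(e^*)^2\big)=\limsup\frac{E-\alpha}{E+\beta}\le\Big(\frac{1-\rho^{2n}}{1+\rho^{2n}}\Big)^2=1-\eta_n^2 .\qquad∎$$

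*Proof of Theorem 3.4.* We first show that, given $j_0\ge n$ and $\tau>0$, for all large $m$ there is $a=t(Q)\in\mathcal A_m$ with
$$\Big|\int T_j(Q)g\Big|+\Big|\int T_j(Q)g^2\Big|\le\tau\quad(1\le j\le j_0),\qquad
\|P_I(T_n(Q)g)\|\le\tau\quad(|I|\le m^\gamma). \tag{A.7}$$

*Step 1: a polynomial on the cube.* We apply a Chebyshev polynomial to an average of signs, a standard device in the approximation of Boolean functions [12]. Since $\gamma<\theta n$, there are a rational $s>0$ and a number $\gamma'$ with
$$\gamma<\gamma'<\sin^2(ns)/s .$$
Consider integers $L$ for which $sL$ is a multiple of $4$. For uniform $\xi\in\{\pm1\}^L$, put $\Sigma=\sum_l\xi_l$ and $F(\xi)=T_{sL}(\Sigma/L)$. For fixed $j$,
$$T_j(F)=\cos\big(jsL\arcsin(\Sigma/L)\big)=\cos(js\Sigma)+O(|\Sigma|^3/L^2),$$
and the remainder has $L^2$ norm $O(L^{-1/2})$. Expand $T_j(F)=\sum_Jc_{j,J}\,\xi_J$, and compare with
$$e^{ijs\Sigma}=\prod_l\big(\cos js+i\xi_l\sin js\big).$$
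The mean of this product is $\cos^L(js)$. It tends to zero for $j\ge1$, because $s$ is rational. Its squared coefficient moduli form the law of a random set that contains each index independently with probability $\sin^2(js)$. Since $\sin^2(ns)>\gamma's$, the law of large numbers applies, and as $L\to\infty$,
$$c_{j,\emptyset}\to0\quad(j\ge1),\qquad \sum_{|J|<\gamma'sL}c_{n,J}^2\to0. \tag{A.8}$$

*Step 2: transfer to the circle.* Let $\tau_1>0$. Fix $L$ such that $|c_{j,\emptyset}|\le\tau_1$ for $1\le j\le j_0$ and the sum in (A.8) is at most $\tau_1^2$. Define $\xi_l(x)$ and $\tilde\xi_l(x)$ as in Section 4, now with $d=1$ and $\omega_l=(2KM)^l$. By (4.3), (4.8) and Markov's inequality, the signs can be chosen so that
$$\Big\|\sum_{|J|<\gamma'sL}c_{n,J}\,\xi_J\Big\|\le2\tau_1,\qquad Y\le 12LK/M .$$
The map $(k_l)\mapsto\sum_l\omega_lk_l$ is injective on all integer $L$-tuples with $|k_l|<KM$. So for every $J$, with $C$ independent of $M$,
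$$\big\|\widehat{\tilde\xi_J}\big\|_{\ell^4}\le CM^{-|J|/4}. \tag{A.9}$$

Set $Q=T_{sL}\big(L^{-1}\sum_l\tilde\xi_l\big)$. Then $|Q|\le1$, and $t(Q)$ has at most $(2KML)^{sL}$ modes. By (4.7) we can fix $K$, independently of $M$ and the signs, such that
$$\Big\|T_j(Q)-\sum_Jc_{j,J}\,\tilde\xi_J\Big\|\le\tau_1\quad(j\le j_0),\qquad
\Big\|\sum_{|J|<\gamma'sL}c_{n,J}\,\tilde\xi_J\Big\|\le3\tau_1 .$$
Take $M=\lfloor m^{1/(sL)}/(2KL)\rfloor$, so that $t(Q)\in\mathcal A_m$, and let $m\to\infty$. For $J\ne\emptyset$, (A.9) shows that the integrals of $\tilde\xi_J$ against the trigonometric polynomials $g$ and $g^2$ tend to zero. For $|J|\ge\gamma'sL$ and $|I|\le m^\gamma$, it shows that
$$\|P_I(\tilde\xi_Jg)\|\le C\big(|I|/M^{|J|}\big)^{1/4}\le Cm^{(\gamma-\gamma')/4}\to0 .$$
Thus the left sides in (A.7) are at most $C_g\tau_1+o(1)$, where $C_g$ depends only on $g$. Choosing $\tau_1<\tau/C_g$ proves (A.7).

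*Step 3: the error.* Consider any sequence of pairs $(Q,I)$ satisfying the bounds in (A.7), with $\tau\to0$ and $j_0\to\infty$. In one dimension,
$$u'=\frac{g-c_0}{a},\qquad c_0=\frac{\int g/a}{\int1/a}.$$
By (A.3), (A.7) and $\int g=0$, we have $c_0\to0$. By (A.7), the distribution of $Q$ under the probability measure $g^2dx$ tends to the arcsine law. With $z=T_n(Q)g$, it follows that
$$E\to\frac1{\sqrt\kappa},\qquad \langle u',z\rangle\to\frac{\rho^n}{\sqrt\kappa},\qquad \|z\|_{1/a}^2\to\frac{1+\rho^{2n}}{2\sqrt\kappa}.$$
For the best approximation $v$ with spectrum in $I$, we have $|\langle v',z\rangle|\le\|P_Iz\|\to0$. The inequality $\langle u'-v',z\rangle^2\le\alpha\|z\|_{1/a}^2$ then gives $\liminf e(a,I)\ge\eta_n'>\eta$. Hence, for some fixed $j_0$ and $\tau$, (A.7) implies $e(a,I)>\eta$ whenever $|I|\le m^\gamma$. ∎
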